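\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\A}{\mathcal A}\newcommand{\X}{\mathcal X}\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}\newcommand{\W}{\mathcal W}\newcommand{\HH}{\mathcal H}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}\newcommand{\vv}{\mathbf v}\newcommand{\ww}{\mathbf w}
\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}\newcommand{\vc}{\mathbf c}
\newcommand{\vd}{\mathbf d}\newcommand{\ve}{\mathbf e}
\newcommand{\RR}{\mathbb R}\newcommand{\Ex}{\mathsf E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{On Exact Semidefinite Relaxation for Orthogonal Low-Rank Tensor Approximation}
\author{Claude}
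\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work answers a question left open in [Yang, arXiv:2012.14594]: can orthogonal rank-$R$ tensor approximation be solved globally by convex relaxation? We introduce a semidefinite program whose size does not depend on $R$. We prove that it returns the best approximation exactly under a condition of Eckart--Young type, which compares the residual with the smallest weight. The condition involves neither the dimensions, nor the rank, nor gaps between the weights, and it has a version for every number of orthonormal factors. With at least three orthonormal factors the threshold is sharp: the relaxation is exact when an explicit quantity is below $1$, while the problem is NP-hard, even for fixed $R$, when that quantity may reach $1+\zeta$ for any fixed $\zeta>0$. In the same setting, for $n\times\cdots\times n$ tensors of order $d$ with Gaussian noise, the relaxation returns the maximum likelihood estimator for every $R\le n$ once the weights exceed a constant times $n^{d/4}$.
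\end{abstract}

\section{Introduction}
Approximating a tensor by a short sum of rank-1 terms is a basic task in signal processing and data analysis. Requiring some factor matrices to be orthonormal guarantees that a best approximation exists, and is natural in source separation and joint SVD \cite{CS,SDCID}. Throughout, $d$ is the order of the tensor, $R$ the number of terms, and $t$ the number of orthonormal factors.

The usual solvers are alternating methods, which converge to stationary points \cite{CS,WCY,GC,HY}. Yang \cite{Yang} gave an algorithm with a worst-case approximation ratio for every $t$; this ratio decays polynomially with the dimensions. Neither approach tells us whether the best approximation has been found. The paper \cite{Yang} ends by proposing to seek global solutions through convex relaxation, and notes that the relaxations known for $R=1$ \cite{NW,JMZ} do not readily extend to larger $R$. Since the problem is NP-hard \cite{HL}, the question is to identify the tensors for which this can succeed.

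For matrices, the Eckart--Young theorem says that a stationary rank-$R$ approximation is the unique optimum when the spectral norm of its residual is less than its smallest nonzero singular value. We prove a counterpart for tensors. Let $\E$ be the residual and $s$ the smallest weight at a stationary point. Let $\eta(\E)$ be the upper bound on the spectral norm of $\E$ given by the rank-1 relaxation of \cite{NW}. For each orthonormal mode $j$ we define a number $\beta_j\le\|E_{(j)}\|/s$, where $E_{(j)}$ is the mode-$j$ unfolding; it measures the degeneracy of the polar decomposition that determines the $j$-th factor. For $t\ge3$, our main result (Theorem \ref{th:main}) is that
\begin{equation}\label{eq:crit}
\sum\nolimits_j\beta_j+6d\,\eta(\E)/s<1
\end{equation}
implies that the point is the global optimum, and that a single semidefinite program (SDP) finds it, without initialization or rounding. Similar statements hold for $t=2$ and $t=1$, under nondegeneracy conditions on the other factors (Theorems \ref{th:main} and \ref{th:t1}).

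Two further results, both for $t\ge3$, describe the reach of \eqref{eq:crit}. First, unless P${}={}$NP, its right-hand side cannot be increased for any polynomial-time method (Theorem \ref{th:hard}). Second, it holds under standard Gaussian noise once the weights exceed a constant times $n^{d/4}$ (Corollary \ref{cor:gauss}). Below this order, even approximate recovery of one rank-1 term is conjectured to be intractable \cite{KWB}.

Earlier guarantees for noisy orthogonal tensors bound the distance to the planted factors \cite{AGHKT,MHG,HSS,MSS,AY}; they do not compute the optimum of the least squares problem. Exact relaxations are known for tensors that are exactly orthogonally decomposable: see Hu, Sun and Toh \cite{HST} for approximation of symmetric third-order tensors, and Potechin and Steurer \cite{PS} for completion. Our treatment of the orthogonality constraints, and the shape of our dual variables, follow Gilman, Burer and Balzano \cite{GBB}. They study sums of quadratic forms on one Stiefel manifold and prove tightness in an unquantified neighborhood of the commuting case; see \cite{CAPT} for a general local stability theory. Exactness under strong noise was proved for phase synchronization in \cite{BBS}, which is the model for our Gaussian result. We know of no earlier dimension-free exactness condition for the present problem.

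Sect.~\ref{sec:pre} fixes notation and Sect.~\ref{sec:sdp} presents the relaxation. Exactness is proved in Sect.~\ref{sec:exact} and the matching hardness in Sect.~\ref{sec:hard}. Sect.~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We identify $\RR^{n_1\times\cdots\times n_d}$ with $\RR^N$, $N=n_1\cdots n_d$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For $\x=\bigotimes_j\x_j$, write $\A(\x)=\A(\x_1,\dots,\x_d)=\ip{\A}{\x}$, and let $\A_j(\x)\in\RR^{n_j}$ be the contraction of $\A$ with all $\x_l$, $l\ne j$. The spectral norm $\|\A\|_\sigma$ is the maximum of $\A(\x)$ over unit vectors $\x_j$. The unfolding $A_S$ has rows indexed by a nonempty proper subset $S$ of the modes, and $A_{(j)}=A_{\{j\}}$.

Let $d\ge3$, $1\le t\le d$, $J=\{d-t+1,\dots,d\}$, and $R\le n_j$ for $j\in J$. A tuple $U=(U_1,\dots,U_d)$, with $U_j=[\uu_{j,1},\dots,\uu_{j,R}]$, is \emph{feasible} if all columns are unit vectors and $U_j^\top U_j=I$ for $j\in J$. The tensors $\uu_i=\bigotimes_j\uu_{j,i}$ are then orthonormal. Minimizing $\|\A-\sum_i\sigma_i\uu_i\|_F$ therefore forces $\sigma_i=\A(\uu_i)$, and amounts to
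\begin{equation}\label{eq:prob}
G_{\max}=\max\Big\{G(U):=\sum\nolimits_{i=1}^R\A(\uu_i)^2\ :\ U\text{ feasible}\Big\}.
\end{equation}

\paragraph{Sums of squares}
A \emph{form} is a polynomial $f=\x^\top T\x$ in $\x_1,\dots,\x_d$, where $T$ is a symmetric $N\times N$ matrix, called a Gram matrix of $f$. A term in which $\x_j$ does not occur is understood to be multiplied by $\|\x_j\|^2$. For instance, $1$ means $\prod_j\|\x_j\|^2$. We write $f\preceq g$ if $g-f$ is a sum of squares of multilinear forms. For symmetric matrices, $\preceq$ is the usual semidefinite order. We use three rules.
\begin{itemize}
\item[(S1)] A nonnegative quadratic form, evaluated at multilinear forms, is $\succeq0$. In particular, $\pm2\ip{\va}{\vb}\preceq c\|\va\|^2+c^{-1}\|\vb\|^2$ for $c>0$ and vectors $\va,\vb$ of multilinear forms.
\item[(S2)] If $\va,\vb$ are multilinear in disjoint sets of modes, then $\ip{\va}{\vb}^2\preceq\|\va\|^2\|\vb\|^2$, by Lagrange's identity.
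\item[(S3)] The order $\preceq$ is preserved by linear substitutions in each $\x_j$ (including the implicit factors $\|\x_j\|^2$), by fixing some $\x_j$, and by multiplication with a sum of squares in other modes.
\end{itemize}
Let $\eta(\F)$ be the least $\eta\ge0$ such that $\|\F_j(\x)\|^2\preceq\eta^2$ for all $j$. For each $j$, this is the relaxation \cite[(2.15)]{NW} of the best rank-1 approximation problem.

\begin{lemma}\label{lem:eta}
The function $\eta$ is a norm, $\F(\x)^2\preceq\eta(\F)^2$, and $\|\F\|_\sigma\le\eta(\F)\le\|F_S\|$ for every unfolding $F_S$.
\end{lemma}
\begin{proof}
The triangle inequality follows from (S1). By (S2), $\F(\x)^2\preceq\|\F_d(\x)\|^2\preceq\eta(\F)^2$, which also gives the lower bound. Given $j$, we may assume $j\notin S$ by transposing $F_S$. Applying (S2) to each entry of $\F_j(\x)$ gives $\|\F_j(\x)\|^2\preceq\|F_S^\top\bigotimes_{l\in S}\x_l\|^2\preceq\|F_S\|^2$.
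\end{proof}

\paragraph{Stationary points}
For feasible $U$, put
\[
\sigma_i=\A(\uu_i),\quad \Sigma={\rm diag}(\sigma_i),\quad s=\min_i\sigma_i,\quad \X=\sum\nolimits_i\sigma_i\uu_i,\quad \E=\A-\X .
\]
Note that $\E(\uu_i)=0$. Let $V_j$ have columns $\A_j(\uu_i)$, and let $B_j$ have columns $\vb_{j,i}=\E_j(\uu_i)$. We call $U$ \emph{stationary} if it satisfies the Lagrange conditions of \eqref{eq:prob} and $s>0$. A global maximizer with nonzero weights is stationary after changing signs of columns.

\begin{lemma}\label{lem:kkt}
Let $U$ be stationary. Then $V_j=U_j\Sigma$ and $B_j=0$ for $j\notin J$. For $j\in J$, we have $B_j=U_j\Sigma Y_j$, where $Y_j$ is symmetric with zero diagonal. Let $-\beta_j$ be the least eigenvalue of $Y_j$. If $t\ge2$, then $V_j=U_j\Sigma(I+Y_j)$ and $0\le\beta_j\le\|E_{(j)}\|/s$; if in addition $U$ is a global maximizer, then $\beta_j\le1$.
\end{lemma}
\begin{proof}
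The gradient of $G$ in $U_j$ is $2V_j\Sigma$. Also $V_j=U_j\Sigma K_j+B_j$, where $K_j$ is the matrix of inner products of the tensors $\bigotimes_{l\ne j}\uu_{l,i}$. Here $K_j=I$ unless $t=1$ and $j=d$. For $j\notin J$, stationarity makes $\A_j(\uu_i)$ parallel to $\uu_{j,i}$, so $V_j=U_j\Sigma$. For $j\in J$, it gives $V_j\Sigma=U_jS_j$ with $S_j$ symmetric. Take $Y_j=\Sigma^{-1}S_j\Sigma^{-1}-K_j$; then $\sigma_i(Y_j)_{ii}=\E(\uu_i)=0$. If $t\ge2$, then $s\|Y_j\|\le\|B_j\|\le\|E_{(j)}\|$. Finally, $G$ is convex in $U_j$. Hence, at a global maximizer, $U_j$ maximizes $\ip{\cdot}{V_j\Sigma}$ over orthonormal matrices, which forces $S_j\succeq0$.
\end{proof}

Thus, at an optimum with $t\geq 2$, $V_j\Sigma=U_jS_j$ is a polar decomposition, and it is singular exactly when $\beta_j=1$. We shall use $\beta=\sum_{j\in J}\beta_j$ and the symmetric matrices
\begin{equation}\label{eq:Lam}
\Lambda_j=U_j\Sigma Y_j\Sigma U_j^\top,\qquad\text{for which}\quad \Lambda_j\uu_{j,i}=\sigma_i\vb_{j,i}\perp\uu_{j,i},\quad\tr\Lambda_j=0 .
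\end{equation}

\section{Semidefinite Relaxation}\label{sec:sdp}
We lift all $R$ terms into one matrix, the orthogonal projector $P=\sum_i\uu_i\uu_i^\top$. It does not depend on the signs or the order of the terms, and $P\A=\X$.

Let $\mathbb L$ be the linear span of the matrices $\x\x^\top$, that is, the tensor product of the spaces of symmetric $n_j\times n_j$ matrices. For $M\in\mathbb L$ and a form $f$ with Gram matrix $T$, the number $M[f]=\ip MT$ does not depend on the choice of $T$. It is nonnegative if $M\succeq0$ and $f\succeq0$. Let $M_j=M[\x_j\x_j^\top]$ be the partial trace of $M$ onto mode $j$. Our relaxation is
\begin{equation}\label{eq:sdp}
G_{\rm sdp}=\max\big\{\ip{\A}{M\A}\ :\ M\in\mathbb L,\ M\succeq0,\ \tr M=R,\ M_j\preceq I\ (j\in J)\big\}.
\end{equation}
The algorithm is to solve \eqref{eq:sdp} and return the tensor $M\A$. We say that the relaxation is \emph{exact at $U$} if $P$ is its unique solution. In that case $U$ solves \eqref{eq:prob}, and $\X$ is the unique best approximation.

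\begin{lemma}\label{lem:sdp}
Every feasible $M$ satisfies $M\preceq I$. Moreover, $G_{\max}\le G_{\rm sdp}\le\sum_{i=1}^R\lambda_i(A_{(d)})^2$, where $\lambda_i$ is the $i$-th largest singular value.
\end{lemma}
\begin{proof}
Each $P$ is feasible, with value $G(U)$. For any $\F$, (S2) gives $\F(\x)^2\preceq\|F_{(d)}^\top\x_d\|^2$. Hence $\ip{\F}{M\F}\le\ip{M_d}{F_{(d)}F_{(d)}^\top}$. Both upper bounds follow from $0\preceq M_d\preceq I$ and $\tr M_d=R$.
\end{proof}

So $G_{\rm sdp}$ is never worse than the upper bound used in \cite{Yang}. The inequality in the proof is a form of the reduction criterion of quantum information \cite{HH}.

\paragraph{Computational complexity}
If $n_j=R$, the constraint $M_j\preceq I$ is the linear equation $M_j=I$. Within the resulting affine space, the feasible set is bounded and contains a ball of radius $1/{\rm poly}(N)$ about $(R/N)I$. For rational data, a $\zeta$-optimal $M$ can thus be found in time polynomial in the input size and $\log(1/\zeta)$ \cite{GLS}. Inequality \eqref{eq:growth} below converts this into a bound on $\|M\A-\X\|_F$.

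\paragraph{On recovering the factors}
Put $\vc_i=\bigotimes_{j<d}\uu_{j,i}$. These tensors are pairwise nonparallel in all our exactness theorems. Contracting $P$ over the first $d-1$ modes with a generic symmetric matrix $S$ gives $\sum_i(\vc_i^\top S\vc_i)\uu_{d,i}\uu_{d,i}^\top$, whose $R$ nonzero eigenvalues are distinct. Its eigenvectors give $U_d$, and then $\X\times_d\uu_{d,i}^\top=\sigma_i\vc_i$.

\section{Exactness Analysis}\label{sec:exact}
Sect.~\ref{sec:gen} treats $t\ge2$ and Sect.~\ref{sec:t1} treats $t=1$; neither assumes a model for $\A$. Sect.~\ref{sec:noise} verifies the criterion for noisy orthogonal tensors.

Fix a stationary point $U$, and define
\begin{gather*}
\ell_{j,i}=\ip{\uu_{j,i}}{\x_j},\quad \z_{j,i}=\x_j-\ell_{j,i}\uu_{j,i},\quad p_{j,i}=\ell_{j,i}^2,\quad q_{j,i}=\|\z_{j,i}\|^2=1-p_{j,i},\\
\pi_i=\prod\nolimits_j\ell_{j,i},\quad w_{j,i}=\prod\nolimits_{l\ne j}p_{l,i},\quad g_{j,i}=p_{j,i}-\pi_i^2,\quad \Gamma_j=\sum\nolimits_i\sigma_i^2g_{j,i}.
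\end{gather*}
A product of $p$'s and $q$'s from distinct modes is $\succeq0$, and it increases in the order $\preceq$ when a factor is deleted. In particular $g_{j,i}\succeq0$. The squared distance from $\x$ to the range of $P$ is
\begin{equation}\label{eq:Delta}
\Delta=1-\sum\nolimits_i\pi_i^2=\Big(1-\sum\nolimits_ip_{j,i}\Big)+\sum\nolimits_ig_{j,i},
\end{equation}
and both summands are $\succeq0$ when $j\in J$.

\subsection{Exactness for general tensors}\label{sec:gen}
We first state what a certificate must achieve, then prove the estimates it needs, and finally assemble them.

\begin{lemma}[Certificate]\label{lem:cert}
Let $t\geq1$. Suppose that $\nu\in\RR$, $\gamma>0$ and $Z_j\succeq0$, $j\in J$, satisfy $R\nu+\sum_j\tr Z_j=G(U)$ and
\begin{equation}\label{eq:f}
f:=\nu+\sum\nolimits_{j\in J}\x_j^\top Z_j\x_j-\A(\x)^2\succeq\gamma\Delta .
\end{equation}
Then the relaxation is exact at $U$, and every feasible $M$ satisfies
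\begin{equation}\label{eq:growth}
G(U)-\ip{\A}{M\A}\ge\tfrac\gamma2\|M-P\|_F^2 .
\end{equation}
If $t\ge2$, the maximizer of \eqref{eq:prob} is unique up to signs and order of the columns.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:growth} is at least $M[f]\ge\gamma M[\Delta]=\gamma(R-\ip MP)$. Since $0\preceq M\preceq I$, we have $\|M\|_F^2\le R$, and so $\|M-P\|_F^2\le2(R-\ip MP)$.

Any other maximizer has the same $P$. If $t\ge2$, each of its terms $\x$ thus satisfies $1=\sum_i\pi_i^2\le\sum_ip_{d-1,i}p_{d,i}\le\max_ip_{d,i}$. Only one $\pi_i$ is then nonzero, and $\x=\pm\uu_i$.
\end{proof}

\subsubsection{Sum-of-squares estimates}
The form $f$ must vanish at all $R$ points $\uu_i$, so a bound of the type ``noise $\preceq$ small constant'' is of no use. Every error term has to be bounded by forms that vanish at these points, with no loss in $R$. The main device is to regroup the factors in a product of two multilinear forms so that both new factors vanish at the $\uu_i$. The first lemma concerns a single term, so we omit the index $i$. It holds for every order $d\ge2$.

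\begin{lemma}\label{lem:one}
Let $\F(\uu)=0$, and put $\F^\circ(\x)=\F(\x)-\sum_j\ip{\F_j(\uu)}{\x_j}\prod_{l\ne j}\ell_l$. Then
\[
2\pi\F^\circ(\x)\preceq(d-1)\,\eta(\F)\,(g_d+q_dw_d).
\]
Moreover, $g_d+q_dw_d\preceq g_d+g_{d-1}$ and $g_d+q_dw_d\preceq1-\pi^2$.
\end{lemma}
\begin{proof}
Expand $\F(\x)$ using $\x_l=\ell_l\uu_l+\z_l$. Then $\F^\circ$ collects the terms with at least two $\z$'s. Group them by the two largest modes $j<k$ that carry a $\z$. This gives $\F^\circ(\x)=\sum_{j<k}\F(\y^{jk})$, where the $l$-th factor of $\y^{jk}$ is $\x_l$ for $l<j$, is $\z_l$ for $l\in\{j,k\}$, and is $\ell_l\uu_l$ otherwise. Now
\[
\pi\F(\y^{jk})=\Big\langle\z_k\prod\nolimits_{l\ne k}\ell_l,\ \ell_k\F_k(\y^{jk})\Big\rangle .
\]
Both vectors are multilinear. The first has squared norm $q_kw_k$. By (S3), the second has squared norm $\preceq\eta(\F)^2r_j$, where $r_j=q_j\prod_{l>j}p_l$. So (S1) gives $2\pi\F^\circ\preceq\eta(\F)\sum_{j<k}(q_kw_k+r_j)$. Use $q_kw_k\preceq r_k$ for $k<d$. Then each of $r_1,\dots,r_{d-1}$ and $q_dw_d$ occurs $d-1$ times, and $\sum_{j<d}r_j=g_d$ by telescoping. The last two claims follow from $q_dw_d=w_d-\pi^2\preceq g_{d-1}$ and $q_dw_d\preceq q_d$.
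\end{proof}

For the rest of Sect.~\ref{sec:gen}, assume $t\ge2$ and write
\[
\eta=\eta(\E),\qquad\varepsilon=\eta/s,\qquad\Gamma=\tfrac12(\Gamma_{d-1}+\Gamma_d),\qquad
\delta=\max_{i\ne i'}\prod\nolimits_{l\le d-2}|\ip{\uu_{l,i}}{\uu_{l,i'}}| .
\]
We set $\delta=0$ if $R=1$. Note that $\delta=0$ whenever $t\ge3$.

\begin{lemma}\label{lem:res}
$\E(\x)^2\preceq(2d+4)\eta^2\Delta$.
\end{lemma}
\begin{proof}
Let $e_i=\E(\x_1,\dots,\x_{d-2},\uu_{d-1,i},\uu_{d,i})$ and $\E'(\x)=\sum_i\ell_{d-1,i}\ell_{d,i}e_i$. As $\E(\uu_i)=0$, grouping by the largest mode that carries a $\z$ writes $e_i$ as a sum of $d-2$ multilinear forms. The square of the $j$-th is $\preceq\eta^2q_{j,i}\prod_{j<l\le d-2}p_{l,i}$. Hence $e_i^2\preceq(d-2)\eta^2(1-\prod_{l\le d-2}p_{l,i})$. By (S2) and \eqref{eq:Delta},
\[
\E'(\x)^2\preceq\Big(\sum\nolimits_ip_{d-1,i}\Big)\sum\nolimits_ip_{d,i}e_i^2\preceq(d-2)\eta^2\sum\nolimits_ig_{d,i}\preceq(d-2)\eta^2\Delta .
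\]
Next, extend $U_{d-1}$ and $U_d$ to orthonormal bases, and select basis vectors by independent fair coins. For each $i\le R$, select exactly one of $\uu_{d-1,i}$ and $\uu_{d,i}$. Select each remaining basis vector with probability $1/2$. Let $\Pi,\Pi'$ project onto the selected vectors in the two modes. A pair of basis vectors, one from each mode, is selected with probability $0$ if it is some $(\uu_{d-1,i},\uu_{d,i})$, and with probability $1/4$ otherwise. Therefore $(\E-\E')(\x)=4\,\Ex\,\E(\x_1,\dots,\x_{d-2},\Pi\x_{d-1},\Pi'\x_d)$. By (S1) and (S3), its square is
\[
\preceq16\eta^2\,\Ex\,\|\Pi\x_{d-1}\|^2\|\Pi'\x_d\|^2=4\eta^2\Big(1-\sum\nolimits_ip_{d-1,i}p_{d,i}\Big)\preceq4\eta^2\Delta .
\]
Combine the two bounds using $(a+b)^2\preceq2a^2+2b^2$.
\end{proof}

The next lemma controls the interaction between different terms, namely
\[
C=\X(\x)^2-\sum\nolimits_i\sigma_i^2\pi_i^2=\sum\nolimits_{i\ne i'}\sigma_i\sigma_{i'}\pi_i\pi_{i'} .
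\]
For distinct $j,k\in J$, put $\Gamma_{jk}=\sum_i\sigma_i^2(p_{j,i}p_{k,i}-\pi_i^2)\succeq0$.

\begin{lemma}\label{lem:C}
$C\preceq\frac{1+\delta}2\Gamma$. If $t\ge3$, then also $C\preceq\Gamma_{jk}$ for all distinct $j,k\in J$.
\end{lemma}
\begin{proof}
For a set $S$ of modes, let $\vv^S_{ii'}$ be the rank-1 tensor with factors $\uu_{l,i}$ for $l\in S$ and $\uu_{l,i'}$ for $l\notin S$. Then $\pi_i\pi_{i'}=\ip{\vv^S_{ii'}}{\x}\ip{\vv^S_{i'i}}{\x}$, so (S1) gives
\begin{equation}\label{eq:CS}
C\preceq\sum\nolimits_i\sigma_i^2\sum\nolimits_{i'\ne i}\ip{\vv^S_{ii'}}{\x}^2 .
\end{equation}
Suppose $t\ge3$ and take $S=\{j,k\}$. For fixed $i$, a third orthonormal mode makes $\vv^S_{i1},\dots,\vv^S_{iR}$ orthonormal, and $\vv^S_{ii}=\uu_i$. By Bessel's inequality, the inner sum is $\preceq p_{j,i}p_{k,i}-\pi_i^2$. This proves the second claim.

For the first claim, let $\{j,k\}=\{d-1,d\}$. Use both $S=\{j\}$ and $S=\{1,\dots,d\}\setminus\{k\}$. For fixed $i$, the resulting $2(R-1)$ tensors have mode-$j$ factor $\uu_{j,i}$ and are orthogonal to $\uu_i$. Those with different $i'$ are orthogonal. The two with the same $i'$ have inner product at most $\delta$ in absolute value. So the two inner sums in \eqref{eq:CS} add up to a form $\preceq(1+\delta)g_{j,i}$. Thus $C\preceq\frac{1+\delta}2\Gamma_j$, and we average over $j$.
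\end{proof}

The residual also has a part that is linear near each $\uu_i$. We pair it with the multipliers \eqref{eq:Lam}, and define
\[
h_j=\x_j^\top\Lambda_j\x_j-2\sum\nolimits_i\sigma_i\ell_{j,i}\ip{\vb_{j,i}}{\x_j}w_{j,i},\qquad j\in J.
\]

\begin{lemma}\label{lem:h}
For distinct $j,k\in J$, we have $\beta_j\Gamma_j+h_j\succeq\beta_j\Gamma_{jk}-\varepsilon\Gamma_k$.
\end{lemma}
\begin{proof}
By \eqref{eq:Lam}, $\x_j^\top\Lambda_j\x_j=\z_{j,i}^\top\Lambda_j\z_{j,i}+2\sigma_i\ell_{j,i}\ip{\vb_{j,i}}{\x_j}$ for each $i$. Hence
\[
h_j=\Big(1-\sum_ip_{k,i}\Big)\x_j^\top\Lambda_j\x_j+\sum_ip_{k,i}\,\z_{j,i}^\top\Lambda_j\z_{j,i}+\sum_i2\sigma_i\ell_{j,i}\ip{\vb_{j,i}}{\x_j}(p_{k,i}-w_{j,i}).
\]
Since $\Lambda_j\succeq-\beta_jU_j\Sigma^2U_j^\top$, the first two terms together are
\[
\succeq-\beta_j\sum\nolimits_i\sigma_i^2p_{j,i}(1-p_{k,i})=-\beta_j(\Gamma_j-\Gamma_{jk}).
\]
In the third term, $2\ell_{j,i}\ip{\vb_{j,i}}{\x_j}\succeq-\eta\|\x_j\|^2$, because $\vb_{j,i}\perp\uu_{j,i}$ and $\|\vb_{j,i}\|\le\eta$. The factor $p_{k,i}-w_{j,i}$ is a sum of squares in the other modes, and it is $\preceq g_{k,i}$. As $\sigma_i\eta\le\varepsilon\sigma_i^2$, the third term is $\succeq-\varepsilon\Gamma_k$.
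\end{proof}

\subsubsection{Assembling the certificate}
\begin{theorem}[Exactness]\label{th:main}
Let $t\ge2$ and let $U$ be a stationary point of \eqref{eq:prob}. Put $\theta=\beta$ if $t\ge3$, and $\theta=\delta+2\beta$ if $t=2$. If
\[
\mu:=1-\theta-6d\,\eta(\E)/s>0,
\]
then the relaxation \eqref{eq:sdp} is exact at $U$, and \eqref{eq:growth} holds with $\gamma=\mu s^2/2$. In particular, $G_{\rm sdp}=G_{\max}=G(U)$, and $U$ is the unique maximizer up to signs and order.
\end{theorem}
\begin{proof}
Set $\nu=(2d+4)\eta^2+\mu s^2/2$. Since $\varepsilon<1/(6d)$, we have $\nu/s^2\le\varepsilon+\mu/2\le1-\beta$. Define
\[
Z_j=\Lambda_j+\beta_jU_j\Sigma^2U_j^\top+
\begin{cases}\frac12U_j\big((1-\beta)\Sigma^2-\nu I\big)U_j^\top,&j\in\{d-1,d\},\\0,&\text{otherwise.}\end{cases}
\]
Then $Z_j\succeq0$ and $R\nu+\sum_j\tr Z_j=\sum_i\sigma_i^2=G(U)$.

Let $\E^{\circ,i}$ be the remainder in Lemma \ref{lem:one} for $\F=\E$ and $\uu=\uu_i$. That lemma gives $\rho:=2\sum_i\sigma_i\pi_i\E^{\circ,i}(\x)\preceq2(d-1)\varepsilon\Gamma$. Expand $\A(\x)^2=(\X(\x)+\E(\x))^2$, and recall that $B_j=0$ for $j\notin J$. The form $f$ in \eqref{eq:f} becomes
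\[
f=\big[\nu\Delta-\E(\x)^2\big]+\Big[(1-\beta)\Gamma-C+\sum_{j\in J}(\beta_j\Gamma_j+h_j)\Big]-\rho-\frac\nu2\sum_i(g_{d-1,i}+g_{d,i}).
\]
The first bracket is $\succeq\frac12\mu s^2\Delta$ by Lemma \ref{lem:res}.

In the second bracket, apply Lemma \ref{lem:h} to each $j$, averaging over $k\in\{d-1,d\}\setminus\{j\}$. The terms $\varepsilon\Gamma_k$ add up to $t\varepsilon\Gamma$. If $t\ge3$, then $\Gamma_{jk}\succeq C$, so the bracket is $\succeq(1-\beta)(\Gamma-C)-t\varepsilon\Gamma$. If $t=2$, we use $\Gamma_{jk}\succeq0$, so it is $\succeq(1-\beta)\Gamma-C-t\varepsilon\Gamma$. By Lemma \ref{lem:C}, in both cases it is $\succeq(\frac{1-\theta}2-t\varepsilon)\Gamma$.

The last term of $f$ is $\succeq-(\nu/s^2)\Gamma$. Altogether,
\[
f\succeq\tfrac12\mu s^2\Delta+\Big(\frac{1-\theta}2-t\varepsilon-2(d-1)\varepsilon-\varepsilon-\frac\mu2\Big)\Gamma .
\]
The coefficient of $\Gamma$ equals $(d-t+1)\varepsilon\ge0$, so Lemma \ref{lem:cert} applies.
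\end{proof}

Lemmas \ref{lem:eta} and \ref{lem:kkt} give a simpler sufficient condition.

\begin{corollary}\label{cor:svd}
Let $t\ge2$. The relaxation is exact at any stationary point satisfying $\max_{j\in J}\|E_{(j)}\|<(1-\delta)s/(8d)$.
\end{corollary}

Thus a stationary point produced by an alternating method can be certified to be globally optimal from a few singular values, without solving the SDP. For $t=2$, the condition $\delta<1$ only excludes two terms that are parallel in all of the first $d-2$ modes.

\subsection{Exactness with one orthonormal factor}\label{sec:t1}
When $t=1$, the other factors must supply the missing independence. For $j<d$, let $K^{(j)}$ be the matrix of inner products of the tensors $\bigotimes_{l\ne j,d}\uu_{l,i}$. We assume, for some $0<\alpha\le1$, that
\begin{equation}\label{eq:alpha}
\alpha I\preceq K^{(j)}\preceq\alpha^{-1}I\qquad(j<d).
\end{equation}
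By the Schur product theorem, this holds if two of the matrices $U_l^\top U_l$, $l<d$, have spectrum in $[\alpha,\alpha^{-1}]$. The factors need not be close to orthonormal.

\begin{theorem}\label{th:t1}
Let $t=1$, and let $U$ be a stationary point satisfying \eqref{eq:alpha}. If
\[
\|E_{(d)}\|\le\frac{\alpha^{7/2}s^2}{18d^2\sigma_{\max}},\qquad \sigma_{\max}=\max_i\sigma_i,
\]
then the relaxation is exact at $U$, and \eqref{eq:growth} holds with $\gamma=\alpha s^2/(2d)$.
\end{theorem}
\begin{proof}
Write $X=X_{(d)}$, $E=E_{(d)}$, $\omega=\|E\|$, $\y=\bigotimes_{j<d}\x_j$, and $\nu=\alpha s^2/d$. By the Schur product theorem, the matrix $K_d=(\ip{\vc_i}{\vc_{i'}})$ also satisfies the bounds \eqref{eq:alpha}. So $\|X\|\le\alpha^{-1/2}\sigma_{\max}$, and $\Lambda_d=EX^\top$ has norm at most $\nu$. Therefore
\[
Z_d=XX^\top+\Lambda_d-\nu U_dU_d^\top\succeq(\alpha s^2-2\nu)U_dU_d^\top\succeq0,
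\]
and $R\nu+\tr Z_d=G(U)$. The form in \eqref{eq:f} is $f=\nu(1-\sum_ip_{d,i})+f_0+\phi$, where
\[
f_0=\|X^\top\x_d\|^2-\X(\x)^2,\qquad
\phi=\|\y\|^2\x_d^\top\Lambda_d\x_d-\big(\x_d^\top(2X+E)\y\big)\big(\x_d^\top E\y\big).
\]

\emph{The form $f_0$.} For $j<d$, (S2) gives $\X(\x)^2\preceq\|\X\times_j\x_j^\top\times_d\x_d^\top\|_F^2$. Using $\ip{\va\wedge\x_j}{\vb\wedge\x_j}=\ip{\va}{\vb}\|\x_j\|^2-\ip{\va}{\x_j}\ip{\vb}{\x_j}$, we obtain
\[
f_0\succeq\sum_{i,i'}K^{(j)}_{ii'}\big\langle\sigma_i\ell_{d,i}\,\uu_{j,i}\wedge\x_j,\ \sigma_{i'}\ell_{d,i'}\,\uu_{j,i'}\wedge\x_j\big\rangle\succeq\alpha s^2\sum_ip_{d,i}q_{j,i}.
\]
Average over $j<d$ and use $\sum_{j<d}q_{j,i}\succeq1-w_{d,i}$. This gives $f_0\succeq\nu\sum_ig_{d,i}$, so $f\succeq\nu\Delta+\phi$. It remains to show that $\phi\succeq-\frac\nu2\Delta$.

\emph{The diagonal part of $\phi$.} Put $e_i(\y)=\uu_{d,i}^\top E\y$ and
\[
\phi_i(\y)=\phi(\y,\uu_{d,i})=-2\sigma_i\ip{\vc_i}{\y}e_i(\y)-e_i(\y)^2 .
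\]
The tensor $e_i$ has Frobenius norm at most $\omega$ and is orthogonal to $\vc_i$. Since $B_j=0$ for $j<d$, Lemma \ref{lem:one} applies in order $d-1$ with $e_i^\circ=e_i$. Hence $\phi_i\succeq-((d-2)\sigma_i\omega+\omega^2)(1-\ip{\vc_i}{\y}^2)$. As $\omega\le\sigma_{\max}$, we get
\[
\sum\nolimits_ip_{d,i}\phi_i\succeq-(d-1)\sigma_{\max}\omega\,\Delta .
\]

\emph{The rest of $\phi$.} Let $\psi=\phi-\sum_ip_{d,i}\phi_i$, and regard $\y$ as an unconstrained vector. With $W=\y\x_d^\top$, we have $(\x_d^\top F\y)(\x_d^\top E\y)=\tr(FWEW)$. As a quadratic form in a general matrix $W$, this has norm at most $\|F\|\|E\|$. So $\phi$ has a Gram matrix of norm at most $\tau=4\alpha^{-1/2}\sigma_{\max}\omega$. Subtracting diagonal blocks, $\psi$ has one of norm at most $2\tau$. Both partial gradients of $\psi$ vanish at $(\vc_i,\uu_{d,i})$: the first because $\psi(\cdot,\uu_{d,i})=0$, and the second by \eqref{eq:Lam}.

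Choose an invertible $L$ with $\|L\|^2,\|L^{-1}\|^2\le1/\alpha$ such that the vectors $\vc_i'=L^{-1}\vc_i$ are orthonormal. In the variables $\y'=L^{-1}\y$ and $\x_d$, the form $\psi$ has a Gram matrix $T$ of norm at most $\tau'=2\tau/\alpha$. Let $P'$ project onto the span of the $\uu_i'=\vc_i'\otimes\uu_{d,i}$. Put $a_i=\ip{\vc'_i}{\y'}$ and $\mathbf r=(I-P')(\y'\otimes\x_d)$. Then
\[
\psi=\mathbf r^\top T\mathbf r+\sum\nolimits_ia_i\ell_{d,i}\,\mathcal T_i(\y',\x_d),\qquad\mathcal T_i=(2I-P')T\uu_i',\quad\|\mathcal T_i\|_F\le2\tau' .
\]
The vanishing gradients give $\mathcal T_i(\vc_i',\cdot)=0$ and $\mathcal T_i(\cdot,\uu_{d,i})=0$. So, by (S1), the $i$-th summand equals
\[
\mathcal T_i\big(\ell_{d,i}(\y'-a_i\vc_i'),\,a_i\z_{d,i}\big)\succeq-\tau'\big(p_{d,i}(\|\y'\|^2-a_i^2)+a_i^2q_{d,i}\big).
\]
Each of the two terms in the last parenthesis, summed over $i$, is $\preceq\|\mathbf r\|^2$. Hence $\psi\succeq-3\tau'\|\mathbf r\|^2$. Also $\mathbf r=(I-P')(L^{-1}\otimes I)(I-P)\x$, so $\|\mathbf r\|^2\preceq\Delta/\alpha$. In total,
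\[
\phi\succeq-(d-1+24\alpha^{-5/2})\sigma_{\max}\omega\,\Delta\succeq-9d\alpha^{-5/2}\sigma_{\max}\omega\,\Delta\succeq-\tfrac\nu2\Delta .\qedhere
\]
\end{proof}

\subsection{Exactness for nearly orthogonal tensors}\label{sec:noise}
So far, the conditions concern the optimum and its own residual. We now give conditions on the data. Let $\bar U$ be feasible, and let
\begin{equation}\label{eq:model}
\A=\bar\X+\W,\qquad\bar\X=\sum\nolimits_{i=1}^R\bar\sigma_i\bar\uu_i,\qquad\bar s=\min_i\bar\sigma_i>0 .
\end{equation}
The weights may coincide, and their ratios may be arbitrarily large. Let $\bar Q_j$ have columns $\W_j(\bar\uu_i)$.

\begin{theorem}\label{th:noise}
Let $t\ge3$. There is a constant $c>0$, depending only on $d$, with the following property. Suppose that either
\begin{itemize}
\item[(a)] $\max_{j\in J}\|W_{(j)}\|\le c\bar s$, or
\item[(b)] $\eta(\W)+\max_{j\in J}\|\bar Q_j\|+R^{1/4}\|\W\|_\sigma\le c\bar s$.
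\end{itemize}
Then a global maximizer satisfies the hypothesis of Theorem \ref{th:main} with $\mu\ge1/2$ and $s\ge\bar s/2$. Hence the relaxation is exact.
\end{theorem}
\begin{proof}
Scale so that $\bar s=1$. The symbol $\lesssim$ hides constants depending only on $d$. Put $\omega=\|\W\|_\sigma\le c$. For feasible $U$, let $D_j=U_j-\bar U_j$, with columns $\vd_{j,i}$, and define
\[
\vartheta=\max\Big\{\max_i|\sigma_i-\bar\sigma_i|,\ \max_{j,i}\bar\sigma_i\|\vd_{j,i}\|,\ \max_{j\in J}\|D_j\bar\Sigma^{1/2}\|\Big\},\qquad
\chi=\max_j\|D_j\bar\Sigma^{1/2}\|_F .
\]
In Steps 1--3, $U$ is a global maximizer with $\vartheta\le\vartheta_0$, where $\vartheta_0\le1/2$ is a small constant depending only on $d$. In particular, $\sigma_i/\bar\sigma_i\in[\frac12,\frac32]$ and $U$ is stationary.

\emph{Step 1: bounds on $F_j=V_j-\bar U_j\Sigma$.} Let $Q_j$ have columns $\W_j(\uu_i)$, each of norm at most $\omega$. Then $V_j=\bar U_j(\bar\Sigma+O_j)+Q_j$, where
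\[
(\bar\Sigma+O_j)_{ki}=\bar\sigma_k\prod\nolimits_{l\ne j}\ip{\bar\uu_{l,k}}{\uu_{l,i}} .
\]
For $l\in J$ and $k\ne i$, the number $-\bar\sigma_k^{1/2}\ip{\bar\uu_{l,k}}{\uu_{l,i}}$ is the $(k,i)$ entry of $\bar\Sigma^{1/2}D_l^\top U_l$. This matrix has spectral norm at most $\vartheta$ and Frobenius norm at most $\chi$. Since $t\ge3$, there are two such modes $l\ne j$. Also $|(O_j)_{ii}|\le\frac12\bar\sigma_i\sum_l\|\vd_{l,i}\|^2$. By Cauchy--Schwarz, the absolute row and column sums of $O_j$ are $\lesssim\vartheta^2$, and the vector of absolute column sums has Euclidean norm $\lesssim\vartheta\chi$. Using $\sigma_i=(U_j^\top V_j)_{ii}$, we conclude that $|\sigma_i-\bar\sigma_i|$ and the column norms of $F_j$ are $\lesssim\omega+\vartheta^2$, and that
\begin{equation}\label{eq:F}
\|F_j\|_F\lesssim\sqrt R\,\omega+\vartheta\chi\quad(\text{all }j),\qquad\|F_j\|\lesssim\|Q_j\|+\omega+\vartheta^2\quad(j\in J).
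\end{equation}

\emph{Step 2: $\vartheta\lesssim c$.} For $j\notin J$, Lemma \ref{lem:kkt} gives $D_j\Sigma=F_j$. Let $j\in J$, and omit this index. Now $D\Sigma=F-U\Sigma Y$, so $(I-UU^\top)D\Sigma=(I-UU^\top)F$. Put $\Omega=U^\top D$ and $\hat F=U^\top F$. The matrix $\Omega\Sigma^2-\hat F\Sigma$ is symmetric, and $\Omega+\Omega^\top=D^\top D$. Hence
\[
\Sigma^2\Omega+\Omega\Sigma^2=\hat F\Sigma-\Sigma\hat F^\top+\Sigma^2D^\top D .
\]
Solving entrywise gives $\sigma_i|\Omega_{ki}|\le|\hat F_{ki}|+|\hat F_{ik}|+\sigma_i|\ip{\vd_k}{\vd_i}|$. Thus $\sigma_i\|\vd_i\|\le3\|F\|+\|D\|\sigma_i\|\vd_i\|$. The same equation gives, with $\circ$ the entrywise product,
\[
\Omega\Sigma^{1/2}=\Theta^\top\circ(\Sigma^{-1/2}\hat F)+\Theta\circ(\Sigma^{1/2}D^\top D-\Sigma^{-1/2}\hat F^\top),\qquad\Theta_{ki}=\frac{\sigma_k^{3/2}\sigma_i^{1/2}}{\sigma_k^2+\sigma_i^2}.
\]
Here $\Theta_{ki}$ is the inner product in $L^2(0,\infty)$ of $\sigma_k^{3/2}r^{1/4}e^{-r\sigma_k^2}$ and $\sigma_i^{1/2}r^{-1/4}e^{-r\sigma_i^2}$. The norms of these functions do not depend on $k,i$, and their product is less than $1$. So entrywise multiplication by $\Theta$ or $\Theta^\top$ is a contraction in the spectral norm \cite[Sect.~5.5]{HJ}, and also in the Frobenius norm. Since $\|D\|\le\vartheta_0$, the terms containing $D^\top D$ can be absorbed. We obtain
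\[
\sigma_i\|\vd_i\|\lesssim\|F\|,\qquad\|D\Sigma^{1/2}\|\lesssim\|F\|,\qquad\|D\Sigma^{1/2}\|_F\lesssim\|F\|_F .
\]
Combine these with Step 1. For small $\vartheta_0$, we get $\chi\lesssim\sqrt R\,\omega$ and $\vartheta\lesssim\omega+\max_{j\in J}\|Q_j\|$. In case (a), $\|Q_j\|\le\|W_{(j)}\|\le c$. In case (b), $\|Q_j-\bar Q_j\|_F\le\omega\sum_l\|D_l\|_F\lesssim\sqrt R\,\omega^2\le c^2$. In both cases $\vartheta\lesssim c$, and $\|F_j\|\lesssim c$ for $j\in J$ by \eqref{eq:F}. We take $c$ small enough that $\vartheta\le\vartheta_0/2$.

\emph{Step 3: $\mu\ge1/2$.} The matrix $I+Y_j$ is positive semidefinite by Lemma \ref{lem:kkt}. It is similar to $\Sigma(I+Y_j)\Sigma^{-1}$, which has the singular values of $V_j\Sigma^{-1}=\bar U_j+F_j\Sigma^{-1}$. So its eigenvalues are at least $1-2\|F_j\|$, and $\beta\lesssim c$. Next, change the weights and then one factor at a time. This writes $\X-\bar\X$ as a sum of $d+1$ tensors. Each is a sum of $R$ rank-1 terms of norm $\lesssim\vartheta$ with orthonormal factors in at least two modes, so it has an unfolding of norm $\lesssim\vartheta$. By Lemma \ref{lem:eta}, $\eta(\E)\le\eta(\W)+\eta(\X-\bar\X)\lesssim c$. Thus $\mu\ge1/2$ for small $c$.

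\emph{Step 4: continuation.} Replace $\W$ by $r\W$, $r\in[0,1]$, which preserves (a) or (b). Consider the set of $r$ for which some global maximizer has $\vartheta\le\vartheta_0/2$. It contains $0$, and it is closed by compactness. For $r$ in this set, Step 3 and Theorem \ref{th:main} show that the maximizer is unique up to signs and order. By compactness again, every nearby $r'$ has a global maximizer with $\vartheta\le\vartheta_0$, and Step 2 improves this to $\vartheta_0/2$. So the set is also open in $[0,1]$, and it contains $1$.
\end{proof}

For Gaussian noise we use the following consequence of \cite[Corollary 2.2 and Lemma 2.5]{BBvH}. A centered Gaussian $m\times m$ matrix $Z$ satisfies
\begin{equation}\label{eq:bbvh}
\Ex\|Z\|\lesssim\|\Ex ZZ^\top\|^{1/2}+\|\Ex Z^\top Z\|^{1/2}+\|{\rm Cov}(Z)\|^{1/2}(\log m)^{3/2},
\end{equation}
where ${\rm Cov}(Z)$ is the covariance matrix of its entries.

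\begin{corollary}\label{cor:gauss}
Let $t\ge3$, $n_1=\dots=n_d=n$ and $1\le R\le n$. Let $\W$ in \eqref{eq:model} have independent standard normal entries. There is a constant $C_d$ such that, if $\bar s\ge C_dn^{d/4}$, then with probability at least $1-e^{-n}$ the relaxation is exact. It then returns the maximum likelihood estimator of $\bar\X$.
\end{corollary}
\begin{proof}
We verify (b). We have $\Ex\|\W\|_\sigma\lesssim\sqrt n$ \cite{TS}. Each $\bar Q_j$ is an $n\times R$ standard Gaussian matrix, so $\Ex\|\bar Q_j\|\le2\sqrt n$. For even $d$, a square unfolding gives $\Ex\,\eta(\W)\le2n^{d/4}$.

For odd $d$, we follow the idea of \cite{HSS}. Fix $j$, split the other modes into two halves, and put $p=n^{(d-1)/2}$. The entries of $\W_j(\x)$ are $\y^\top W_a\y'$, $a=1,\dots,n$, where $\y,\y'$ are the products over the two halves and the $W_a$ are independent $p\times p$ standard Gaussian matrices. With $T=\sum_aW_a\otimes W_a^\top$,
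\[
\|\W_j(\x)\|^2=(\y\otimes\y')^\top T(\y'\otimes\y)\preceq\|T\| .
\]
The mean of $T$ is $n$ times a permutation matrix. Gaussian decoupling gives $\Ex\|T-\Ex T\|\le2\,\Ex\|Z\|$, where $Z=\sum_aW_a\otimes W_a'$ and the $W_a'$ are independent copies. Apply \eqref{eq:bbvh} conditionally on the $W'_a$. Each of the first two terms is $\sqrt p$ times the norm of a $p\times np$ standard Gaussian matrix. The factor $\|{\rm Cov}(Z)\|^{1/2}$ is the norm of a $p^2\times n$ one. Hence $\Ex\|T\|\lesssim p\sqrt n=n^{d/2}$, and again $\Ex\,\eta(\W)\lesssim n^{d/4}$.

The functions $\eta(\W)$, $\|\W\|_\sigma$ and $\|\bar Q_j\|$ are $1$-Lipschitz in $\W$. With probability at least $1-e^{-n}$, none exceeds its mean by more than $O(\sqrt n)$. Since $R^{1/4}\sqrt n\le n^{d/4}$, condition (b) follows.
\end{proof}

For fixed $R$ and weights of order $n^{d/4}$, the noise here exceeds the signal in Frobenius norm by a factor of order $n^{d/4}$. The relaxation is nevertheless exact.

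\section{Hardness Beyond the Threshold}\label{sec:hard}
By Theorem \ref{th:main}, for $t\geq 3$ the value $G_{\max}$ can be computed to any precision in polynomial time whenever a maximizer satisfies \eqref{eq:crit}. We now show that the constant $1$ there is optimal.

\begin{theorem}\label{th:hard}
Fix $d\ge t\ge3$ and $\zeta>0$. There is a constant $R$ for which computing $G_{\max}$ to inverse polynomial additive error is NP-hard under Turing reductions. This holds even when every global maximizer has nonzero weights and satisfies
\[
\beta+6d\,\eta(\E)/s\le1+\zeta\qquad\text{and}\qquad\|\E\|_F\le(1+\zeta)s .
\]
\end{theorem}

The idea is that a singular polar decomposition leaves a unit vector $\ww$ undetermined. A small perturbation then makes the objective depend on $\ww$ through an arbitrary cubic form. We use Nesterov's identity \cite{Nes}, a consequence of the Motzkin--Straus theorem: for a graph with clique number $k$, the maximum of $\sum_{\{a,b\}\text{ edge}}x_ax_by_{ab}$ over the unit sphere in $(x,y)$ is $\sqrt{\frac2{27}(1-1/k)}$. Hence, for rational $\HH\in\RR^{m\times m\times m}$ with $\|\HH\|_F\le1$, it is NP-hard to compute $h=\max_{\|\ww\|=1}\HH(\ww,\ww,\ww)$ to error $1/{\rm poly}(m)$.

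\begin{proof}
Relabel the modes so that $1,2,3\in J$. Let $R\ge4$ be a power of $4$, and put $\kappa=1-1/R$. The vectors $\va_k=\ve_k-\mathbf 1/R$ lie in $\mathbf 1^\perp\subset\RR^R$, have squared norm $\kappa$, and satisfy $\sum_k\va_k\va_k^\top=I$ on $\mathbf 1^\perp$. The matrices $\va_k\va_k^\top$ are linearly independent. A Hadamard matrix provides a rational orthonormal basis of $\mathbf 1^\perp$.

Let the space of mode $1$ be $\mathbf 1^\perp\oplus\RR^m$, those of modes $2$ and $3$ be $\RR^R\oplus\RR^m$, and the others be $\RR^R$. A prime denotes the component in $\RR^m$, and a hat denotes the other component. Define
\begin{align*}
\A^0&=\sum\nolimits_{k=1}^R\va_k\otimes\ve_k\otimes\cdots\otimes\ve_k,\\
\mathcal T(\x)&=\big(\ip{\x_1'}{\x_2'}\ip{\ve_1}{\x_3}+\ip{\x_1'}{\x_3'}\ip{\ve_1}{\x_2}+\HH(\x_1',\x_2',\x_3')\big)\prod\nolimits_{j\ge4}\ip{\ve_1}{\x_j}.
\end{align*}
The instance is $\A=\A^0+\tau\mathcal T$, with $\tau>0$ small. Let $G^0$ and $G^{\HH}$ be the objectives of $\A^0$ and $\A$. Below, $O(\cdot)$ depends only on $R$ and $d$. Since $\|\A^0\|_\sigma$ and $\|\mathcal T\|_\sigma$ are $O(1)$, the Taylor remainders are uniform in $m$ and $\HH$.

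\emph{Step 1: the unperturbed problem.} For a unit vector $\ww\in\RR^m$, let $U(\ww)$ be the feasible point with $\uu_{1,k}=\va_k+\ww/\sqrt R$ and $\uu_{j,k}=\ve_k$ for $j\ge2$. Let $\mathcal M$ consist of these points and their images under changes of signs and order. We claim that $G^0_{\max}=\kappa(R-1)$, and that for feasible $U$,
\begin{equation}\label{eq:qg}
{\rm dist}(U,\mathcal M)^2=O(\xi),\qquad\text{where }\ \xi=\kappa(R-1)-G^0(U).
\end{equation}
Put $\Xi=I-\hat U_1\hat U_1^\top\succeq0$ and $\varphi(\x)=\kappa\|\hat\x_1\|^2-\A^0(\x)^2$. Then $\xi=\kappa\tr\Xi+\sum_i\varphi(\uu_i)$. For unit vectors, the numbers $b_k=\prod_{j\ge2}|\ip{\ve_k}{\x_j}|$ have sum at most $1$, and $|\A^0(\x)|\le\sum_kb_k|\ip{\va_k}{\hat\x_1}|$. So $\varphi(\x)\ge0$. Equality requires either $\hat\x_1=0$, or $\hat\x_1\parallel\va_k$ and $b_k=1$ for some $k$. If $\xi=0$, then also $\Xi=0$, and linear independence forces $\hat\uu_{1,k}=\va_k$ up to signs and order. Then $U_1'^\top U_1'=\mathbf 1\mathbf 1^\top/R$. Thus $\xi\ge0$, with equality exactly on $\mathcal M$.

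To prove \eqref{eq:qg}, we may rotate $\RR^m$ separately in each mode and assume $m\le R$. By compactness, it then suffices to consider $U$ near some $U(\ww)$. For $\x=\uu_k$, let $\phi$ be the angle between $\hat\x_1$ and $\va_k$. The cosines between $\hat\x_1$ and the other $\va_{k'}$ are at most $1/2$ in absolute value. Hence
\[
|\A^0(\x)|\le\sqrt\kappa\,\|\hat\x_1\|\big(b_k\cos\phi+(1-b_k)/2\big),
\]
and so $\phi^2+(1-b_k)=O(\xi)$. It follows that $\uu_{j,k}=\ve_k+O(\sqrt\xi)$ for $j\ge2$, and $\hat\uu_{1,k}=r_k\va_k+O(\sqrt\xi)$ with $r_k>0$. Since $\Xi=O(\xi)$, linear independence gives $r_k=1+O(\sqrt\xi)$. The kernel of $\hat U_1$ is therefore spanned by a unit vector $\vv=\mathbf 1/\sqrt R+O(\sqrt\xi)$. The matrix $U_1'^\top U_1'=I-\hat U_1^\top\hat U_1$ has eigenvalue $1$ at $\vv$, and its other eigenvalues are those of $\Xi$. Thus $U_1'=\ww\vv^\top+O(\sqrt\xi)$ for a unit vector $\ww$, which proves \eqref{eq:qg}.

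\emph{Step 2: the perturbed maximizers.} On $\mathcal M$, all $\mathcal T(\uu_i)$ vanish. So $|G^{\HH}-G^0|=O(\tau\,{\rm dist}(U,\mathcal M))$. By \eqref{eq:qg}, every maximizer of $G^{\HH}$ is $U(\ww)+O(\tau)$ for some $\ww$, up to signs and order.

Consider any feasible $U=U(\ww)+O(\tau)$. Obtain a feasible $\tilde U$ by replacing $U_j$, for $j=2,3$, with the orthogonal matrix $\hat U_j(I-U_j'^\top U_j')^{-1/2}$ and zero primed part. Then $\hat U_j=\tilde U_j-\frac12U_j'^\top U_j'+O(\tau^3)$. The function $G^0$ does not depend on the primed parts, and its gradient in $\hat U_j$ is $2\kappa^2I+O(\tau)$. Also $\A^0(\uu_i)=\kappa+O(\tau)$, while
\[
\mathcal T(\uu_1)=R^{-1/2}\ip{\ww}{\uu_{2,1}'+\uu_{3,1}'}+O(\tau^2),\qquad\mathcal T(\uu_i)=O(\tau^2)\quad(i>1).
\]
Completing the square gives
\[
G^{\HH}(U)=G^0(\tilde U)+\frac{2\tau^2}R-\kappa^2\sum_{j=2,3}\Big\|U_j'-\frac{\tau}{\kappa\sqrt R}\ww\ve_1^\top\Big\|_F^2+O(\tau^3).
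\]
One can choose $U$ so that $\tilde U=U(\ww)$ and both squares vanish. Comparing with this choice, every maximizer satisfies
\begin{equation}\label{eq:shape}
U=U(\ww)+O(\tau),\qquad U_j'=\frac{\tau}{\kappa\sqrt R}\ww\ve_1^\top+O(\tau^{3/2})\quad(j=2,3).
\end{equation}

\emph{Step 3: the reduction.} Let $G^{\mathcal O}$ be the objective of the same construction with $\HH$ replaced by the zero tensor. At any point of the form \eqref{eq:shape},
\[
G^{\HH}(U)-G^{\mathcal O}(U)=\frac{2\tau^3}{\kappa R^{3/2}}\big(\HH(\ww,\ww,\ww)+O(\tau^{1/2})\big).
\]
The objective $G^{\mathcal O}$ is invariant under simultaneous rotations of $\RR^m$ in the three modes. So it has a maximizer of the form \eqref{eq:shape} for every $\ww$. Evaluate the difference at a maximizer of $G^{\HH}$, and at a maximizer of $G^{\mathcal O}$ whose $\ww$ attains $h$. This yields
\[
G^{\HH}_{\max}-G^{\mathcal O}_{\max}=\frac{2\tau^3}{\kappa R^{3/2}}\big(h+O(\tau^{1/2})\big).
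\]
With $\tau=1/{\rm poly}(m)$, two values of $G_{\max}$ therefore determine $h$ to the required accuracy.

\emph{Step 4: the promise.} At a maximizer of either instance, $\sigma_i=\kappa+O(\tau)$. The residual is within $O(\tau\sqrt m)$, in Frobenius norm, of
\[
\E^0=\sum\nolimits_k\big(\va_k/R-\kappa\ww/\sqrt R\big)\otimes\ve_k\otimes\cdots\otimes\ve_k .
\]
Each term has squared norm $\kappa/R$. So $\|\E^0\|_F=\sqrt\kappa$, and $\|E^0_{(j)}\|=\sqrt{\kappa/R}$ for $j\ge2$. By Lemmas \ref{lem:eta} and \ref{lem:kkt}, $\eta(\E)/s$ and the $\beta_j$ with $j\ne1$ are at most $(R-1)^{-1/2}+O(\tau\sqrt m)$, while $\beta_1\le1$. Choose $R$ large in terms of $d$ and $\zeta$, and then $\tau$ small.
\end{proof}

In these instances, $\eta(\E)/s$ tends to zero as $R$ grows. Hence, unless P${}={}$NP, no condition of the form $\|\E\|_\sigma\le cs$ with $c$ independent of $R$ makes the problem tractable, in contrast with the matrix case. The term $\sum_j\beta_j$ in \eqref{eq:crit} cannot be dropped.

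\section{Conclusions}\label{sec:con}
The question in \cite{Yang} was whether convex relaxation can produce global solutions of orthogonal rank-$R$ approximation. The program \eqref{eq:sdp} does so for every number of orthonormal factors, under conditions that are free of the dimensions and the rank. With at least three orthonormal factors, the exactness condition meets an NP-hardness threshold, and it holds under Gaussian noise at signal strength of order $n^{d/4}$.

Some questions remain. For $t\le2$, our conditions are stated at the optimum only, and we do not claim that their constants are sharp. The matrix in \eqref{eq:sdp} has order $n_1\cdots n_d$, so for large tensors it is more practical to run an alternating method and apply Corollary \ref{cor:svd}. It would be useful to know whether such a method, suitably initialized, reaches the optimum throughout the region \eqref{eq:crit}.

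\end{document}
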